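# An Asymptotically Optimal ±1 Rounding for the Interval Constrained Coloring Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *interval constrained coloring* problem, positions on a line must be colored with $k$ colors so that each of several given intervals contains a prescribed number of positions of each color. Althaus, Canzar, Elbassioni, Karrenbauer and Mestre showed how to round a solution of the linear relaxation so that all requirements hold within ±1 and each interval is satisfied exactly with probability of order $1/(k-1)!$. For three colors their probability is $5/16$.

Under the same hypothesis and with the same ±1 guarantee, we obtain probability $3/4$ for three colors and $(1+o(1))\sqrt{6/(\pi k)}$ for $k$ colors. The algorithm runs in polynomial time and can be derandomized. As $k\to\infty$, our bound is optimal for instances with a feasible relaxation, including its leading constant. This remains true if ±1 is relaxed to any fixed additive error.

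## 1 Introduction

Hydrogen-deuterium exchange experiments reveal which parts of a protein are exposed to the solvent. They do not measure single residues. Instead they report, for overlapping fragments of the protein, how many residues exchange at each rate, typically slow, medium or fast. Recovering rates for the individual residues leads to the following problem [1, 2].

An instance consists of a family $\mathcal I$ of intervals of $[n]$, a number $k\ge2$ of colors, and non-negative integer requirements $r(I,c)$ with $\sum_{c\in[k]}r(I,c)=|I|$. For a coloring $\chi:[n]\to[k]$, let $N_\chi(I,c)$ count the positions of color $c$ in $I$. We say that $\chi$ *satisfies* $I$ if $N_\chi(I,c)=r(I,c)$ for all $c$. The linear relaxation is the polytope $\mathcal P$ of all $x\ge0$ with

$$\sum_{c\in[k]}x_{i,c}=1\quad\forall i\in[n],\qquad\qquad \sum_{i\in I}x_{i,c}=r(I,c)\quad\forall I\in\mathcal I,\ c\in[k].$$

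We study how many intervals can be satisfied when $\mathcal P\neq\emptyset$ and no requirement may be missed by more than one.

### 1.1 Previous and Related Work

For two colors $\mathcal P$ is integral [1]. For general $k$, Althaus *et al.* [2, Theorem 1] round any $x\in\mathcal P$ to a coloring that meets all requirements within ±1 and satisfies each interval with probability at least

$$\gamma_k=\frac{k(k+1-H_{k-1})}{(k+1)!},$$

where $H_j$ is the $j$th harmonic number. We know of no later improvement of this bound. Byrka, Karrenbauer and Sanità [4] proved that, for $k=3$ and some $\epsilon>0$, it is NP-hard to tell whether all intervals can be satisfied or at most a $1-\epsilon$ fraction. For arbitrary instances and constant $k$, Canzar *et al.* [5] approximate the maximum satisfied weight within $O(\sqrt{|\mathrm{OPT}|})$.

From [2] we take the idea of giving each color a random offset and matching positions to blocks. Random offsets are also used in broadcast scheduling, where Bansal *et al.* [3] build a tentative schedule and bound its backlog. The probability we obtain is familiar in statistics as the chance that rounded percentages add up to 100; see Mosteller, Youtz and Zahn [11] and Diaconis and Freedman [7]. Our upper bound uses Erdős's antichain approach to the Littlewood–Offord problem [9]. It also uses a conditioning step in the spirit of direct product testing [8].

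### 1.2 Contributions of This Paper

Let $V_1,V_2,\dots$ be independent and uniform on $[0,1)$, and put

$$\sigma_k=\Pr\left[\tfrac k2-1<V_1+\dots+V_{k-1}\le\tfrac k2\right].$$

This is the density of $V_1+\dots+V_k$ at its mean, so $\sigma_k\sim\sqrt{6/(\pi k)}$ by the local limit theorem. In Section 2 we replace $\gamma_k$ by $\sigma_k$.

| $k$ | 3 | 4 | 5 | 10 |
|---|---|---|---|---|
| $\gamma_k$ [2] | $5/16$ | $19/180$ | $47/1728$ | $\approx2\cdot10^{-6}$ |
| $\sigma_k$ | $3/4$ | $2/3$ | $115/192$ | $\approx0.43$ |

In Section 3 we show that no rounding with a fixed additive error can guarantee more than $(1+o(1))\sigma_k$ as $k\to\infty$. Even with unrestricted errors, no guarantee can exceed $O(k^{-1/3})$. These are unconditional statements about the relaxation. We do not claim that $\sigma_k$ is optimal for any particular $k\ge3$.

Throughout, $(s,t]=\{s+1,\dots,t\}$, and $\{y\}$ is the fractional part of $y$. Given an integer $q\ge2$, let $W_m$ be the number of vectors in $\{0,\dots,q-1\}^m$ with sum $\lfloor m(q-1)/2\rfloor$, and let $\omega_m=W_m/q^{m-1}$. We use two classical results.

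- **(F1)** Every antichain in $\{0,\dots,q-1\}^m$, ordered coordinatewise, has at most $W_m$ elements [6].
- **(F2)** Let $S$ be a sum of $m$ independent copies of an integer random variable with finite variance $v>0$ and span one, meaning that the differences of its values have greatest common divisor one. Then, uniformly in $y\in\mathbb Z$ as $m\to\infty$ [10],
$$\Pr[S=y]=(2\pi mv)^{-1/2}e^{-(y-\mathbb ES)^2/(2mv)}+o(m^{-1/2}).$$

## 2 A Stronger ±1 Guarantee

**Theorem 1.** *Given a rational $x\in\mathcal P$, we can construct in randomized polynomial time an assignment $\chi$ with the following properties.*

- (P1) *Every position receives exactly one color.*
- (P2) *$|N_\chi(I,c)-r(I,c)|\le1$ for all $I\in\mathcal I$ and $c\in[k]$.*
- (P3) *Every $I\in\mathcal I$ is satisfied with probability at least $\sigma_k$.*
- (P4) *For every $I\in\mathcal I$, the expected number of colors $c$ with $N_\chi(I,c)\ne r(I,c)$ is at most $\sqrt{k/3}$.*

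The plan is to round the shifted prefix sums of each color separately. The rounded counts need not add up to the length of the prefix. We show that a single coloring agrees with them at *every* prefix where they do add up. At the other prefixes it deviates by at most one per color, in a direction fixed by the sign of the deficit. The two ends of an interval of $\mathcal I$ have the same deficit, and this yields both (P2) and (P3).

Fix rational offsets $\alpha_1,\dots,\alpha_k$ whose sum $A$ lies in $[0,k)$. They will be chosen at random later. For each *time* $t=0,\dots,n$ define

$$Q_c(t)=\alpha_c+\sum_{i\le t}x_{i,c},\qquad R_c(t)=\lfloor Q_c(t)\rfloor,\qquad D(t)=t-\sum_cR_c(t).$$

We call $D(t)$ the *deficit*. Since $\sum_cQ_c(t)=t+A$, we have

$$D(t)=\sum_c\{Q_c(t)\}-A.\tag{1}$$

We first pad the line so that the deficit vanishes at both ends. Let $v\in\mathbb R^k_{\ge0}$ have an integer coordinate sum $|v|$. To *append* $v$ means to add $|v|$ positions, each with fractional coloring $v/|v|$; nothing is added if $v=0$. Append the vector $(\{A/k-Q_c(n)\})_c$, and in the same way prepend $(\{Q_c(0)-A/k\})_c$. Both vectors have integer sums smaller than $k$.

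This extends $Q,R,D$ to times $t_0\le t\le t_1$, where $t_0\le0$ and $t_1\ge n$. Each $Q_c$ is still non-decreasing, and $\sum_cQ_c(t)=t+A$ still holds. At both ends all fractional parts equal $A/k$, so $D(t_0)=D(t_1)=0$ by (1).

Define lower and upper bounds

$$L_c(t)=R_c(t)-\mathbf 1[D(t)<0],\qquad U_c(t)=R_c(t)+\mathbf 1[D(t)>0].$$

For each color $c$ and each integer $j$ with $R_c(t_0)<j\le R_c(t_1)$, define the *block*

$$B_j^c=(a,a'],\qquad a=\max\{t:U_c(t)<j\},\qquad a'=\min\{t:L_c(t)\ge j\}.$$

Both endpoints exist because $D(t_0)=D(t_1)=0$. The block is non-empty because $R_c(a)<j\le R_c(a')$. The number of blocks is $\sum_c(R_c(t_1)-R_c(t_0))=t_1-t_0$, which is the number of positions.

**Lemma 1.** *There is a perfect matching between the blocks and the positions in $(t_0,t_1]$ in which each block is matched to a position it contains.*

*Proof.* A union of blocks splits into disjoint maximal intervals. By Hall's theorem it is therefore enough to show that every interval $(s,t]$ contains at most $t-s$ blocks.

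For $u\le u'$ write $X_c(u,u')=Q_c(u')-Q_c(u)\ge0$. Then

$$R_c(u')-R_c(u)-1\le X_c(u,u'),\qquad \sum_cX_c(u,u')=u'-u.\tag{2}$$

Let $s'$ be the first time at or after $s$ with $D(s')\le0$. Let $t'$ be the last time at or before $t$ with $D(t')\ge0$. Put

$$j_c^-=\min\{R_c(s'),\,R_c(s)+1\},\qquad j_c^+=\max\{R_c(t'),\,R_c(t)-1\}.$$

Suppose $B_j^c=(a,a']\subseteq(s,t]$. If $D(a)\le0$, then $a\ge s'$ and $j>R_c(a)\ge R_c(s')$. Otherwise $j>R_c(a)+1\ge R_c(s)+1$. So $j>j_c^-$.

Likewise, if $D(a')\ge0$, then $a'\le t'$ and $j\le R_c(t')$. Otherwise $j\le R_c(a')-1\le R_c(t)-1$. So $j\le j_c^+$. Hence $(s,t]$ contains at most $n_c=\max\{0,j_c^+-j_c^-\}$ blocks of color $c$.

*Case $s'>t'$.* The difference $j_c^+-j_c^-$ is the largest of four numbers. One of them is $R_c(t')-R_c(s')\le0$. Since $R_c(t')\le R_c(t)$ and $R_c(s')\ge R_c(s)$, the other three are at most $R_c(t)-R_c(s)-1$. By (2), $n_c\le X_c(s,t)$, and so $\sum_cn_c\le t-s$.

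*Case $s'\le t'$.* By (2), $j_c^+\le R_c(t')+X_c(t',t)$ and $j_c^-\ge R_c(s')-X_c(s,s')$. Therefore

$$n_c\le X_c(s,s')+\big(R_c(t')-R_c(s')\big)+X_c(t',t),$$

because the right side is non-negative. Summing over the colors gives

$$\sum_cn_c\le t-s-D(t')+D(s')\le t-s.\qquad\square$$

Give each position the color of its block, and let $\chi$ be the restriction of this coloring to $[n]$. This takes polynomial time and ensures (P1).

**Lemma 2.** *Let $I=(s,t]\in\mathcal I$. Then $|N_\chi(I,c)-r(I,c)|\le1$ for all $c$, and the difference is non-zero for at most $2|D(t)|$ colors.*

*Proof.* Let $Z_c(u)$ be $R_c(t_0)$ plus the number of positions of color $c$ in $(t_0,u]$. Blocks $B_j^c$ with $j\le L_c(u)$ end at or before $u$. Blocks with $j>U_c(u)$ lie entirely after $u$. Hence $L_c(u)\le Z_c(u)\le U_c(u)$.

Also $\sum_cZ_c(u)=u$, so the entries of $Z(u)-R(u)$ sum to $D(u)$. It follows that exactly $|D(u)|$ of these entries are non-zero, and each of those equals the sign of $D(u)$.

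Since $x\in\mathcal P$, the difference $Q_c(t)-Q_c(s)=r(I,c)$ is an integer. Thus $R_c(t)-R_c(s)=r(I,c)$, and $D(s)=D(t)$ by (1). We get

$$N_\chi(I,c)-r(I,c)=\big(Z_c(t)-R_c(t)\big)-\big(Z_c(s)-R_c(s)\big).$$

Both terms lie in $\{0,\operatorname{sign}D(t)\}$, and each is non-zero for exactly $|D(t)|$ colors. $\square$

So (P2) holds for every choice of offsets, and $I=(s,t]$ is satisfied whenever $D(t)=0$. We now choose the offsets. Let $q\ge2$ be a common denominator of the entries of $x$, with polynomially many bits. Put $\mu=\lfloor k(q-1)/2\rfloor$ and $A=\mu/q$. Draw $\alpha_1,\dots,\alpha_{k-1}$ independently and uniformly from $\{0,1/q,\dots,(q-1)/q\}$, and set $\alpha_k=A-\sum_{c<k}\alpha_c$.

**Lemma 3.** *For $0\le t\le n$ we have $\Pr[D(t)=0]=\omega_k\ge\sigma_k$ and $\mathbb E|D(t)|\le\sqrt{k/12}$.*

*Proof.* Let $\xi_c=q\{Q_c(t)\}$. By (1), $qD(t)=\sum_c\xi_c-\mu$. The variables $\xi_1,\dots,\xi_{k-1}$ are independent and uniform. So $\xi$ is uniform over the $q^{k-1}$ vectors in $\{0,\dots,q-1\}^k$ whose sum is congruent to $\mu$ modulo $q$. Exactly $W_k$ of them have sum $\mu$, which gives $\Pr[D(t)=0]=\omega_k$.

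To compare with $\sigma_k$, condition on the fractional parts $\{qV_c\}$ for $c<k$. The integers $\lfloor qV_c\rfloor$ remain independent and uniform. The event defining $\sigma_k$ now says that their sum lies in $\{z-q+1,\dots,z\}$ for a certain integer $z$. The outcomes in this event correspond bijectively to the vectors in $\{0,\dots,q-1\}^k$ with sum $z$. These form an antichain, so $\sigma_k\le\omega_k$ by (F1).

For $k=2$ we have $\omega_2=1$, so $D(t)=0$. For $k\ge3$ the $\xi_c$ are uniform and pairwise independent, and the mean of their sum is within $1/2$ of $\mu$. Hence

$$q^2\,\mathbb E[D(t)^2]\le\frac{k(q^2-1)}{12}+\frac14\le\frac{kq^2}{12},$$

and the Cauchy–Schwarz inequality gives the bound on $\mathbb E|D(t)|$. $\square$

Lemmas 2 and 3 imply (P3) and (P4). This proves Theorem 1.

**Corollary 1.** *Suppose $\mathcal P\ne\emptyset$ and the intervals have non-negative rational weights. In deterministic polynomial time we can find a coloring that obeys (P2) and satisfies at least a $\sigma_k$ fraction of the total weight.*

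*Proof.* Compute a rational $x\in\mathcal P$. We apply the method of conditional expectations to the weight of the intervals $(s,t]\in\mathcal I$ with $D(t)=0$. Repeatedly bisect the range of $\alpha_1$, keeping the part with the larger conditional expectation, until one value remains. Continue with $\alpha_2,\dots,\alpha_{k-1}$. This takes $O(k\log q)$ steps.

Each step requires counting solutions of $\sum_c\xi_c=\mu$. In these counts some variables are fixed, one is confined to at most two integer ranges, and the remaining $j<k$ variables, including $\xi_k$, range over $\{0,\dots,q-1\}$. For each of the two ranges, the count is the coefficient of $z^\mu$ in an expression of the form

$$z^u(1-z^v)(1-z^q)^j(1-z)^{-j-1}.$$

This coefficient is a signed sum of $O(k)$ products of two binomial coefficients with lower indices below $k$. It can be computed in time polynomial in $k$ and $\log q$. $\square$

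*Remark.* Unlike the scheme in [2], this rounding need not preserve the marginals $x_{i,c}$. Position $i$ may receive color $c$ even if $x_{i,c}=0$.

## 3 Optimality

This section shows that the probability in Theorem 1 is asymptotically the largest possible.

**Theorem 2.**

(a) *For every integer $b\ge1$, every $\epsilon>0$ and all sufficiently large $k$, there is an instance with $k$ colors and $\mathcal P\ne\emptyset$ in which every coloring that meets all requirements within $\pm b$ satisfies at most $(1+\epsilon)\sigma_k|\mathcal I|$ intervals.*

(b) *For every $k\ge2$ there is an instance with $k$ colors and $\mathcal P\ne\emptyset$ in which every coloring satisfies at most $O(k^{-1/3})|\mathcal I|$ intervals.*

The proof has two parts. We first build an instance in which a good coloring yields a good strategy for a guessing game. We then bound the winning probability in that game.

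### 3.1 Reducing to a Guessing Game

Fix $q\ge2$ and let $G=\{\theta\in\mathbb Z_q^k:\sum_c\theta_c=0\}$.

**Definition 1.** (The game) A *strategy* consists of a target and a guessing rule. The *target* is a map $f:G\to\mathbb Z^k$ with $f(\theta)\equiv\theta\pmod q$ and $\sum_cf_c(\theta)=0$.

A vector $\theta\in G$ and an ordering $c_1,\dots,c_k$ of the colors are drawn uniformly and independently. In round $i=1,\dots,k-1$ the pair $(c_i,\theta_{c_i})$ is revealed. The *guessing rule* then names an integer congruent to $\theta_{c_i}$ modulo $q$, as a function of the pairs revealed so far. The strategy *wins* if its $i$th guess equals $f_{c_i}(\theta)$ for every $i$.

A strategy is *$K$-bounded* if all its guesses and all values $f_c(\theta)$ lie in $[-Kq,Kq]$.

**Lemma 4.** *For all $k,q\ge2$ there is an instance with $\mathcal P\ne\emptyset$ and the following property. If a coloring satisfies a fraction $\beta$ of the intervals, then some strategy wins with probability at least $\beta-2/k$. If the coloring also meets all requirements within $\pm b$, the strategy can be taken $(2b+1)$-bounded.*

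*Proof.* Let $M$ be a large integer. A *script* is a sequence

$$\tau=(c_1,a_1,\rho_1,\ \dots,\ c_{k-1},a_{k-1},\rho_{k-1})$$

of distinct colors $c_i$, residues $a_i\in\mathbb Z_q$ and repetition indices $\rho_i\in[M]$. It determines the remaining color $c_k(\tau)$ and a unique $\theta(\tau)\in G$ with $\theta_{c_i}=a_i$ for $i<k$. Each element of $G$ arises from exactly $n_0=k!\,M^{k-1}$ scripts. For a uniformly random script, the ordering, $\theta$ and $\rho$ are independent and uniform.

*The instance.* For $\theta\in G$, let $\langle\theta\rangle\in[0,1)^k$ be its vector of least non-negative residues divided by $q$. This vector has an integer sum. We build a fractional coloring $x$ by appending vectors, as in Section 2.

1. *Preamble.* For each $\theta\in G$, append $\langle\theta\rangle$ and then $(1,\dots,1)-\langle\theta\rangle$.
2. *Main part.* For each script $\tau$ in lexicographic order, append $\langle\theta(\tau)-\theta^-\rangle+\mathbf e_{c_k(\tau)}$. Here $\mathbf e_c$ is a unit vector, and $\theta^-$ is the vector of the previous script, or $0$ for the first script. Let $t_\tau$ be the time reached. These times are distinct.

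*Mark* time $0$ and the time reached after each append operation. Let $P_c(t)=\sum_{i\le t}x_{i,c}$. At a marked time $qP(t)$ is integral, and we call its residue in $G$ the *class* of $t$. The class of $t_\tau$ is $\theta(\tau)$.

For every two marked times $s<t$ of the same class, include the interval $(s,t]$ with requirement vector $P(t)-P(s)$. These requirements are non-negative integers, and $x\in\mathcal P$.

As $M$ grows, the number of intervals that use a marked time of the preamble is $O(n_0)$, while $|\mathcal I|\ge\binom{n_0}2$. Choose $M\ge k^2|G|$ so large that such intervals form at most a $1/k$ fraction of $\mathcal I$.

*The target.* Given a coloring, let $Z_c(t)$ count the positions of color $c$ in $(0,t]$, and put $E(t)=q(P(t)-Z(t))$. At a marked time, $E(t)$ is congruent to the class and has sum zero. An interval $(s,t]\in\mathcal I$ is satisfied exactly when $E(s)=E(t)$.

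Let $f(\theta)$ be a most frequent value of $E(t_\tau)$ among the scripts with $\theta(\tau)=\theta$, and let $\phi_\theta$ be its relative frequency. Each such script shares its value with at most $\phi_\theta n_0-1$ of the other $n_0-1$. So at most a $\phi_\theta$ fraction of the intervals between these scripts is satisfied. Averaging over $\theta$ gives

$$\Pr_\tau\big[E(t_\tau)=f(\theta(\tau))\big]\ge\beta-1/k.\tag{3}$$

*The guesses.* Each $\rho\in[M]^{k-1}$ defines a guessing rule. After seeing $(c_1,a_1),\dots,(c_i,a_i)$, guess $E_{c_i}(t_{\tau'})$, where $\tau'$ is the first script with prefix $(c_1,a_1,\rho_1,\dots,c_i,a_i,\rho_i)$. Call a script $\tau$ *$i$-bad* if $E_{c_i}(t_\tau)$ equals $f_{c_i}(\theta(\tau))$ but differs from the $i$th guess associated with $\tau$.

Fix a prefix $(c_1,a_1,\rho_1,\dots,c_i,a_i)$. The scripts extending it are consecutive, and $\rho_i$ splits them into $M$ consecutive groups of equal size. Every vector appended between two of these scripts is zero in coordinate $c_i$. So $P_{c_i}(t_\tau)$ is constant along them, and $E_{c_i}(t_\tau)$ is non-increasing.

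If a group contains an $i$-bad script, then this monotone sequence attains some value of $f_{c_i}$ for the first time within that group. The function $f_{c_i}$ has at most $|G|$ values, so at most $|G|$ groups contain an $i$-bad script. Thus the fraction of scripts that are $i$-bad for some $i$ is at most $k|G|/M\le1/k$.

A script that is counted in (3) and is not bad for any $i$ describes a win. Hence some $\rho$ gives winning probability at least $\beta-2/k$.

*Boundedness.* Suppose all requirements hold within $\pm b$. Then $\|E(s)-E(t)\|_\infty\le bq$ for marked times $s,t$ of the same class. Since $E(0)=0$, we have $\|E\|_\infty\le bq$ at all marked times of class $0$.

Each class has a marked time $t$ in the preamble that lies between marked times $s\le t\le s'$ of class $0$ with $P(s')-P(s)=(1,\dots,1)$. Since $Z$ is non-decreasing, $E_c(s')-q\le E_c(t)\le E_c(s)+q$. So $\|E(t)\|_\infty\le(b+1)q$, and therefore $\|E\|_\infty\le(2b+1)q$ at every marked time. $\square$

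### 3.2 Bounding the Winning Probability

Keep $q$ fixed. By (F2),

$$\omega_m\sim\frac{\lambda_q}{\sqrt m},\qquad\text{where }\lambda_q=\sqrt{\frac{6q^2}{\pi(q^2-1)}}.$$

In particular there is a constant $C_0=C_0(q)$ with $\omega_m\le C_0/\sqrt m$ for all $m\ge1$.

We use (F1) in the following form. If $g_1,\dots,g_m:\mathbb Z_q\to\mathbb Z$ are injective, then for every $z$

$$\Big|\Big\{a\in\mathbb Z_q^m:\sum_jg_j(a_j)=z\Big\}\Big|\le W_m.\tag{4}$$

Indeed, the solutions form an antichain once coordinate $j$ is ordered by the value of $g_j$.

Fix a strategy. Let $\mathcal A_i$ be the event that its first $i$ guesses are correct, and let $p_i=\Pr[\mathcal A_i]$. The winning probability is $p_{k-1}$.

For $0\le i\le k-2$, let $\mathcal H_i$ be the history of the first $i$ rounds, and let $J_i$ be the set of the $k-i$ unrevealed colors. For $c\in J_i$, let $g_c(a)$ be the guess that would follow if $(c,a)$ were revealed next. The function $g_c$ is determined by $\mathcal H_i$, and it is injective because $g_c(a)\equiv a$. Define

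$$\Delta_i=\{c\in J_i:g_c(\theta_c)\ne f_c(\theta)\},\qquad S_i=(\text{sum of the first $i$ guesses})+\sum_{c\in J_i}g_c(\theta_c).$$

Given $\theta$ and $c_1,\dots,c_i$, the next color is uniform in $J_i$. Hence

$$p_i-p_{i+1}=\frac{\mathbb E\big[|\Delta_i|\,\mathbf 1_{\mathcal A_i}\big]}{k-i}.\tag{5}$$

Since the coordinates of $f(\theta)$ sum to zero,

$$S_i=\sum_{c\in\Delta_i}\big(g_c(\theta_c)-f_c(\theta)\big)\quad\text{on }\mathcal A_i,\tag{6}$$

and every term is a multiple of $q$.

Given $\mathcal H_i$, the unrevealed part of $\theta$ is uniform over $q^{k-i-1}$ vectors. By (4), $S_i$ takes any given value with probability at most $\omega_{k-i}$. Combining this with (6), we obtain

$$\Pr[\mathcal A_i,\ \Delta_i=\emptyset]\le\omega_{k-i}.\tag{7}$$

For a $K$-bounded strategy and any real $d\ge0$, the same argument gives

$$\Pr[\mathcal A_i,\ |\Delta_i|\le d]\le(4Kd+1)\,\omega_{k-i}.\tag{8}$$

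**Lemma 5.** *For fixed $q$, every strategy wins with probability $O(k^{-1/3})$.*

*Proof.* Put $m=k-i$. By (5) and (7), $p_{i+1}\le p_i-(p_i-\omega_m)/m$. Equivalently,

$$\frac{p_{i+1}}{m-1}\le\frac{p_i}{m}+\frac{\omega_m}{m(m-1)}.$$

Let $\ell=\lceil k^{2/3}\rceil$ and sum over $m=\ell+1,\dots,k$. This gives $p_{k-\ell}/\ell\le1/k+C_0\ell^{-3/2}$. Hence $p_{k-1}\le p_{k-\ell}\le\ell/k+C_0/\sqrt\ell$. $\square$

The sharp constant requires a smoothness estimate. Consider a sum of $\ell$ independent variables, each uniform on some complete residue system modulo $q$ contained in $[-Kq,Kq]$. Let $\nu$ be its probability mass function. Define $\eta_\ell$ as the maximum of $\sum_y|\nu(y+1)-\nu(y)|$ over all such sums.

**Lemma 6.** *If $K\ge1$ is an integer and $(4K)!$ divides $q$, then $\eta_\ell\to0$ as $\ell\to\infty$.*

*Proof.* The span $s$ of a summand satisfies $s(q-1)\le2Kq$. So $s\le4K$, and $s$ divides $q$. It also divides a difference that is congruent to $1$ modulo $q$. Therefore $s=1$.

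There are finitely many possible laws for a summand, say $F$, so some law occurs $j\ge\ell/F$ times. Adding an independent variable cannot increase $\sum_y|\nu(y+1)-\nu(y)|$. We may thus keep only these $j$ summands.

By (F2), $|\nu(y+1)-\nu(y)|=o(j^{-1/2})$ uniformly in $y$. For fixed $B$, the values $y$ within $B\sqrt j$ of the mean therefore contribute $o(1)$. The others contribute $O(B^{-2})$ by Chebyshev's inequality. Let $\ell\to\infty$ and then $B\to\infty$. $\square$

**Lemma 7.** *Fix an integer $K\ge1$ and a positive multiple $q$ of $(4K)!$. As $k\to\infty$, every $K$-bounded strategy wins with probability at most $(\lambda_q+o(1))/\sqrt k$.*

*Proof.* Fix $\delta\in(0,1/4)$, let $k$ be large, and put $h=\lfloor\delta k\rfloor$ and $\bar\omega=C_0\sqrt{2/k}$. Then $\omega_{k-i}\le\bar\omega$ for all $i\le2h$.

We first show that $p_h=O(1/\sqrt k)$. Suppose $p_h\ge4\bar\omega$. For $i<h$, apply (8) with $d=p_i/(16K\bar\omega)$. Its right side is at most $p_i/4+\bar\omega\le p_i/2$. So (5) gives

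$$p_i-p_{i+1}\ge\frac{d\,p_i}{2k}=\frac{p_i^2}{32K\bar\omega k},\qquad\text{and hence}\qquad\frac1{p_{i+1}}-\frac1{p_i}\ge\frac1{32K\bar\omega k}.$$

Summing over $i<h$ shows that, in either case, $p_h\le\max\{4\bar\omega,\ 32K\bar\omega k/h\}$.

Some $i$ with $h\le i<2h$ has $p_i-p_{i+1}\le p_h/h$. Fix this $i$ and put $m=k-i\ge(1-2\delta)k$. By (5),

$$\mathbb E\big[|\Delta_i|\,\mathbf 1_{\mathcal A_i}\big]\le\frac{kp_h}{h}\le\frac{C_1}{\sqrt k},\tag{9}$$

where $C_1$ depends only on $q$, $K$ and $\delta$.

Now fix positive integers $d$ and $\ell$, independent of $k$. Let $T=\{c_{k-\ell+1},\dots,c_k\}$ be the set of the last $\ell$ colors. We split the wins into three cases.

*Case 1: $|\Delta_i|>d$.* By (9), these wins have probability at most $C_1/(d\sqrt k)$.

*Case 2: $|\Delta_i|\le d$ and $\Delta_i\cap T\ne\emptyset$.* Given $\theta$ and $c_1,\dots,c_i$, the set $T$ is a uniform $\ell$-subset of $J_i$. By (8), these wins have probability at most $(4Kd+1)\omega_m\cdot d\ell/m=O(k^{-3/2})$.

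*Case 3: $|\Delta_i|\le d$ and $\Delta_i\cap T=\emptyset$.* Using the functions $g_c$ determined by $\mathcal H_i$, put

$$u=\sum_{j=i+1}^{k-\ell}\big(g_{c_j}(\theta_{c_j})-(\text{the $j$th guess})\big),\qquad\Lambda=2Kqd.$$

By (6), a win in this case implies $S_i=u$ and $|u|\le\Lambda$.

Condition on $\mathcal H_i$ and on the entire ordering. Write $S_i=Y+Y'$, where $Y'=\sum_{c\in T}g_c(\theta_c)$. Both $Y$ and $u$ are functions of $(\theta_c)_{c\in J_i\setminus T}$.

Let $\Pr^*$ and $\mathbb E^*$ refer to independent uniform values $\theta_c$ for $c\in J_i$. The true conditional distribution is uniform on a $1/q$ fraction of $\mathbb Z_q^{J_i}$, so it is bounded by $q\Pr^*$. Under $\Pr^*$ the variable $Y'$ is independent of $(Y,u)$. Let $\nu$ be its mass function. Then

$$\begin{aligned}
{\Pr}^*[S_i=u,\ |u|\le\Lambda]&=\mathbb E^*\big[\nu(u-Y)\,\mathbf 1_{|u|\le\Lambda}\big]\\
&\le\mathbb E^*[\nu(-Y)]+\sum_{|v|\le\Lambda}\mathbb E^*\big|\nu(v-Y)-\nu(-Y)\big|\\
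&\le{\Pr}^*[S_i=0]+\max_y{\Pr}^*[Y=y]\cdot\sum_{|v|\le\Lambda}|v|\,\eta_\ell\\
&\le\frac{\omega_m}q+\frac{\omega_{m-\ell}}q\,\Lambda(\Lambda+1)\,\eta_\ell.
\end{aligned}$$

The last line uses (4) twice. So the wins in Case 3 have probability at most $\omega_m+\omega_{m-\ell}\Lambda(\Lambda+1)\eta_\ell$.

All three bounds are uniform over $K$-bounded strategies. If $p^*(k)$ is the largest winning probability of such a strategy, then

$$\limsup_{k\to\infty}\sqrt k\,p^*(k)\le\frac{C_1}d+\frac{\lambda_q\big(1+\Lambda(\Lambda+1)\eta_\ell\big)}{\sqrt{1-2\delta}}.$$

Let $\ell\to\infty$ using Lemma 6, then $d\to\infty$, and finally $\delta\to0$. $\square$

*Proof of Theorem 2.* For (a), put $K=2b+1$. Choose a multiple $q$ of $(4K)!$ so large that $\lambda_q<(1+\epsilon)\sqrt{6/\pi}$, and take the instance of Lemma 4. By Lemma 7, a coloring that meets all requirements within $\pm b$ satisfies at most a fraction $(\lambda_q+o(1))/\sqrt k+2/k$ of the intervals. For large $k$ this is below $(1+\epsilon)\sigma_k$.

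For (b), combine Lemmas 4 and 5 with $q=2$. $\square$

*Remark.* When errors are unrestricted, the fraction of intervals guaranteed by $\mathcal P\ne\emptyset$ lies between $\Omega(k^{-1/2})$ and $O(k^{-1/3})$. We leave its exact order open.
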